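\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{boxedminipage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Team Variance Minimization in Stochastic Games with Separately Controlled Chains:\\ Global Guarantees with Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ players who control separate Markov chains and jointly minimize the team variance of their rewards. Xia (2025) gave a decentralized policy iteration that stops, after finitely many steps, at a local minimum or a first-order stationary point. We give a decentralized algorithm that always stops at an exact local minimum, after a number of rounds that is polynomial in the size of one player's model and independent of $n$. For rewards in $[0,1]$, its output is also within $\eps$ per player of the global minimum, with probability at least $1-\delta$. For $\delta\le\eps$, the global guarantee costs
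\[
O\Big(\min\big\{n\eps^{-1/2},\ n^{3/4}\eps^{-1/2}\log^{1/4}(1/\delta),\ \eps^{-2}\log(1/\delta)\big\}\Big)
\]
bits of communication in expectation. We prove that, for small $\eps$, this is optimal up to an absolute constant in all three regimes, even among fully interactive algorithms and for chains with three states.
\end{abstract}

\textbf{Keywords}: Markov decision process, stochastic game, team variance, global optimization, communication complexity

\section{Introduction}\label{sec:intro}

The long-run variance of rewards measures how steadily a controlled system operates. Its optimization in Markov decision processes (MDPs) has been studied by mathematical programming \citep{Filar89,Sobel94} and by policy iteration \citep{Xia20}. \cite{Xia25} extended the problem to $n$ players with separately controlled chains and local information. Their common objective, the team variance, accounts both for the fluctuation of each player's rewards and for the disparity between players. In Xia's algorithm the current team mean is announced, and every player makes one policy improvement step against it. The main theorem of that paper (Theorem~5) states that the algorithm stops after finitely many iterations at a strict local minimum or a first-order stationary point. This leaves open how many rounds are needed, whether stationary points that are not minima can be avoided, and what it costs to approach the global minimum.

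Part of the answer is known. For one decision-maker, \cite{XiaMa23} find the global optimum by solving at most $2|\mathcal D|+1$ standard MDPs, where $\mathcal D$ is the exponentially large set of deterministic policies. They also show that the spurious fixed points of policy iteration lie at breakpoints of a parametric MDP. For team games with a common state and a common reward, \cite{HuXia25} modify policy iteration so that it escapes breakpoints and reaches a local Nash equilibrium. Their termination proof again rests on the finiteness of the policy set. If all models are held in one place, an additive approximation of the optimum can be obtained by discretizing the mean \citep{Vavasis92,Brazdil17}. These results do not determine how much players with private models must tell each other.

Such questions belong to the communication complexity of optimization, which has been developed mainly for convex problems \citep{Tsitsiklis87,Vempala20,Alistarh20}. For the team variance, a grid of means together with the entropy bound for convex functions \citep{Bronshtein76} gives an error of $\eps$ per player with $O(n\eps^{-1/2})$ bits. Polling only a sample of the players caps this at $\eps^{-5/2}$, up to logarithms. We know of no earlier lower bound for the problem.

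In this paper, we strengthen the convergence theorem of \cite{Xia25} in the same model. Our contributions are as follows. First, we give a decentralized algorithm that reaches an exact local minimum in polynomially many rounds, and this local minimum is within $n\eps$ of the global minimum with probability at least $1-\delta$ (Theorem~\ref{thm:upper}). The value $\delta=0$ is allowed. Second, we determine the communication needed for the global guarantee. Define
\begin{equation}\label{eq:Phi}
\Lambda:=\ln\frac1{\eps\delta},\qquad
\Phi:=\min\left\{\frac{n}{\sqrt\eps},\ \frac{n^{3/4}\Lambda^{1/4}}{\sqrt\eps},\ \frac{\Lambda}{\eps^2}\right\},
\end{equation}
with $\Lambda=\infty$ if $\delta=0$. The three terms are the smallest for $n\le\Lambda$, for $\Lambda\le n\le\Lambda/\eps^2$, and for $n\ge\Lambda/\eps^2$, respectively. Our algorithm obtains the global guarantee with $O(\Phi)$ bits in one round. For small $\eps$ and $\delta\le\eps$, every algorithm needs $\Omega(\Phi)$ bits, however many rounds it uses (Theorem~\ref{thm:lower}).

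We build on several known ideas. The decoupling of the players by a pseudo mean is from \cite{Xia25}. Our messages combine the Faber--Schauder expansion with unbiased rounding and Elias codes, the last two as in \cite{QSGD17}. That independent errors can save a power of the number of players was shown for distributed data summaries by \cite{HuangYi14}. Our local search adapts the bracketing used in line searches \citep[Chapter~3]{Nocedal06}; see \cite{Liu26} for a related search for approximate stationary points in one dimension. The lower bound uses the hide-and-seek distributions of \cite{Shamir14} (see also \citealp{Braverman16}) and the cut-and-paste argument of \cite{BarYossef04}. The idea that a small failure probability forces more communication when an element is planted in most of the players appears in \cite{Kamath21}.

Section~\ref{sec:model} states the model. Section~\ref{sec:main} presents the algorithm, its analysis and the lower bound. Section~\ref{sec:examples} compares the algorithm with policy iteration on three examples, and Section~\ref{sec:conclusion} concludes.

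\section{Problem Formulation}\label{sec:model}

Player $i\in\{1,\dots,n\}$ has a finite state space $\mathcal S_i$ and a finite action space $\mathcal A_i$. We work under the assumptions of \cite{Xia25}, with rewards normalized by a common affine map.

\begin{assumption}\textbf{(Separately controlled ergodic chains)}\label{as:1}
The transition probabilities $p_i(s'|s,a)$ and the rewards $r_i(s,a)\in[0,1]$ of player $i$ depend only on that player's state and action. Every stationary deterministic policy makes the player's chain irreducible.
\end{assumption}

\begin{assumption}\textbf{(Local information)}\label{as:2}
The model $(p_i,r_i)$ is known only to player $i$, and a policy of player $i$ uses only that player's history.
\end{assumption}

Let $\mathcal U_i$ be the set of history-dependent randomized policies $u_i$ for which the limits
\[
\mu_i^{u_i}:=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E^{u_i}\big[r_i(s_{i,t},a_{i,t})\big],\qquad
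m_i^{u_i}:=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E^{u_i}\big[r_i(s_{i,t},a_{i,t})^2\big]
\]
exist, and let $\mathcal U_i^{\rm SD}\subseteq\mathcal U_i$ consist of the stationary deterministic policies. The product sets are denoted by $\mathcal U$ and $\mathcal U^{\rm SD}$. The \emph{pseudo variance} of player $i$ around $y\in\mathbb R$ is the long-run average of $(r_i-y)^2$, that is,
\[
J_{\sigma,i}^{u_i}(y):=m_i^{u_i}-2y\mu_i^{u_i}+y^2 .
\]
The team mean, the team variance and its minimum are
\[
\mu^u:=\frac1n\sum_{i=1}^n\mu_i^{u_i},\qquad
J_\sigma^u:=\sum_{i=1}^nJ_{\sigma,i}^{u_i}(\mu^u),\qquad
J_\sigma^*:=\min_{u\in\mathcal U}J_\sigma^u .
\]

A strict local minimum need not exist, since actions may be duplicated. We therefore ask for strictness up to policies that give each player the same first two moments.

\begin{definition}\label{def:local}
A policy $u^*$ is an \emph{essentially strict local minimum} if there is $\kappa>0$ such that every $u\in\mathcal U$ with $|\mu^u-\mu^{u^*}|\le\kappa$ satisfies
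\[
J_\sigma^u\ge J_\sigma^{u^*}+n(\mu^u-\mu^{u^*})^2,
\]
and such a $u$ has $J_\sigma^u=J_\sigma^{u^*}$ only if each player has the same mean and variance under $u$ as under $u^*$.
\end{definition}

By irreducibility, $\mu^u$ is continuous on the stationary randomized policies. Hence such a $u^*$ is a local minimum in the space of mixed policies, also against joint deviations of all players.

For statements about running time, the data are rational. Let $Q_i$ be the least common denominator of the probabilities and rewards of player $i$. We assume that the players know an integer $L\ge1$ with
\begin{equation}\label{eq:L}
2^L\ge|\mathcal S_i|\,Q_i^{|\mathcal S_i|+1}\qquad\text{for all } i .
\end{equation}
The least such $L$ is polynomial in the size of the largest individual model.

The players communicate while they optimize, as they do in \cite{Xia25} to obtain the team mean. A \emph{protocol} lets them write bits on a public board. The board and a string of public coins determine who writes next and when the protocol ends. Each bit may depend in addition on the writer's model and private coins. At the end, each player selects a policy from what it knows. A coordinator, if there is one, has no private information. The \emph{cost} of a protocol is the expected number of bits written, in the worst case over games. An \emph{$(\eps,\delta)$-protocol} selects, in every game, a policy $u$ with $J_\sigma^u\le J_\sigma^*+n\eps$ with probability at least $1-\delta$.

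\section{Main Results}\label{sec:main}

We begin with the decoupling of \cite{Xia25}. For a signal $y\in\mathbb R$, let
\[
f_i(y):=\min_{u_i\in\mathcal U_i}J_{\sigma,i}^{u_i}(y),\qquad F(y):=\sum_{i=1}^nf_i(y).
\]
The first minimum is an average-cost MDP, so it is attained in $\mathcal U_i^{\rm SD}$ \citep[Chapter~8]{Puterman94}. We call a minimizer in $\mathcal U_i^{\rm SD}$ a \emph{response} to $y$. Expanding the square gives $\sum_iJ_{\sigma,i}^{u_i}(y)=J_\sigma^u+n(y-\mu^u)^2$. Consequently $J_\sigma^*=\min_yF(y)$. If $u$ consists of responses to $y$, and $\mu^*\in[0,1]$ is the team mean of an optimal policy, then
\begin{equation}\label{eq:sandwich}
J_\sigma^u\le F(y)\le J_\sigma^*+n(y-\mu^*)^2 .
\end{equation}

The function
\begin{equation}\label{eq:phi}
\varphi_i(y):=y^2-f_i(y)=\max_{u_i\in\mathcal U_i^{\rm SD}}\big(2y\mu_i^{u_i}-m_i^{u_i}\big)
\end{equation}
is convex and piecewise linear, with slopes in $[0,2]$. Its left and right derivatives are $2\mu_i^-(y)$ and $2\mu_i^+(y)$, where $\mu_i^-(y)\le\mu_i^+(y)$ are the smallest and largest means of a response to $y$. Let $\mu^\pm(y):=\frac1n\sum_i\mu_i^\pm(y)$. The left and right derivatives of $F$ are
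\begin{equation}\label{eq:deriv}
F'_-(y)=2n\big(y-\mu^-(y)\big),\qquad F'_+(y)=2n\big(y-\mu^+(y)\big).
\end{equation}
We call $y$ a \emph{breakpoint} if $\mu_i^-(y)<\mu_i^+(y)$ for some $i$, and \emph{settled} if $\mu^-(y)=\mu^+(y)=y$. If $y$ is not settled, put $e(y):=1$ when $\mu^+(y)>y$, and $e(y):=-1$ otherwise. In the second case $\mu^-(y)<y$. By \eqref{eq:deriv}, in both cases $F$ has a negative derivative at $y$ in the direction $e(y)$.

The next lemma is the team counterpart of the distinction between fixed points and local optima made by \cite{XiaMa23}.

\begin{lemma}\label{lem:settled}
If $y^*$ is settled and $u^*$ consists of responses to $y^*$, then $J_\sigma^{u^*}=F(y^*)$ and $u^*$ is an essentially strict local minimum.
\end{lemma}

\begin{proof}
A settled signal is not a breakpoint. Hence $\mu^{u^*}=y^*$, and there is $\kappa>0$ such that each $u_i^*$ is a response to every $y$ with $|y-y^*|\le\kappa$. For these $y$ we have $F(y)=J_\sigma^{u^*}+n(y-y^*)^2$. If $|\mu^u-y^*|\le\kappa$, then
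\[
J_\sigma^u=\sum_iJ_{\sigma,i}^{u_i}(\mu^u)\ge F(\mu^u)=J_\sigma^{u^*}+n(\mu^u-y^*)^2 .
\]
If also $J_\sigma^u=J_\sigma^{u^*}$, then $\mu^u=y^*$ and $J_{\sigma,i}^{u_i}(y^*)=f_i(y^*)$ for all $i$. The line $y\mapsto2y\mu_i^{u_i}-m_i^{u_i}$ then supports $\varphi_i$ at $y^*$. Since $\varphi_i$ is differentiable there, this line equals the line of $u_i^*$, so the two moments agree.
\end{proof}

The team mean may have a denominator with order $nL$ bits. The breakpoints are simpler, because each of them belongs to a single player.

\begin{lemma}\label{lem:sep}
For $u_i\in\mathcal U_i^{\rm SD}$, the numbers $\mu_i^{u_i}$ and $m_i^{u_i}$ have a common denominator at most $2^L$. Distinct breakpoints differ by at least $2^{-4L-2}$.
\end{lemma}

\begin{proof}
By the Markov chain tree theorem, the stationary probability of $s$ is proportional to $w_s$, the sum over spanning trees directed toward $s$ of the products of the edge weights $Q_i\,p_i(s''|s',u_i(s'))$. The weights are integers, and those leaving any state sum to $Q_i$. So $w_s$ is an integer at most $Q_i^{|\mathcal S_i|-1}$. Thus $Q_i^2\sum_sw_s\le2^L$ is a common denominator.

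By \eqref{eq:phi}, a breakpoint has the form $(m_i^{v}-m_i^{v'})/(2\mu_i^{v}-2\mu_i^{v'})$ with $v,v'\in\mathcal U_i^{\rm SD}$. Multiply the numerator and the denominator by both common denominators. As $|\mu_i^v-\mu_i^{v'}|\le1$, we get a ratio of integers whose denominator is at most $2^{2L+1}$ in absolute value. Two distinct such ratios differ by at least $2^{-4L-2}$.
\end{proof}

For the global search, each player describes the whole function $f_i$ on a grid $Y_D:=\{k2^{-D}:0\le k\le2^D\}$. The description must be short. It must also be unbiased, so that the errors of different players cancel.

\begin{lemma}\label{lem:sketch}
Let $M=2^d$ with $0\le d\le D$. Player $i$ can produce a random self-delimiting message of expected length $O(M)$ that determines numbers $\hat f_i(y)$, $y\in Y_D$, with the following properties. For each $y$, we have $\E\hat f_i(y)=f_i(y)$, and $\hat f_i(y)-f_i(y)$ always lies in a fixed interval of length $4M^{-2}$ that contains $0$.
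\end{lemma}

\begin{proof}
For a dyadic interval $I=[a,b]\subseteq[0,1]$ of level $l$, that is, of length $2^{-l}$, define
\[
\theta_I:=\tfrac12\big(\varphi_i(a)+\varphi_i(b)\big)-\varphi_i\big(\tfrac{a+b}2\big).
\]
Convexity gives $0\le\theta_I\le2^{-l-1}(\mu_i^-(b)-\mu_i^+(a))$. Summing over a level, we obtain
\begin{equation}\label{eq:mass}
\sum_{I\text{ of level }l}\theta_I\le2^{-l}.
\end{equation}
Let $\psi_I$ be the tent function that is supported on $I$ and equals $1$ at its midpoint. Successive refinement of the linear interpolant of $\varphi_i$ gives, for $y\in Y_D$,
\begin{equation}\label{eq:schauder}
f_i(y)=y^2-y+(1-y)f_i(0)+yf_i(1)+\sum_{l=0}^{D-1}\ \sum_{I\text{ of level }l}\theta_I\psi_I(y).
\end{equation}

To round $t\ge0$ with step $\Delta$ means to replace it by $\Delta Z$, where $Z\in\{\lfloor t/\Delta\rfloor,\lceil t/\Delta\rceil\}$ is random with mean $t/\Delta$. Round $f_i(0)$ and $f_i(1)$ with step $M^{-2}$. Round each $\theta_I$ of level $l$ with step
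\[
\Delta_l:=M^{-2}(1+|l-d|)^{-2},
\]
and call the resulting integer $Z_I$. Define $\hat f_i$ by substituting the rounded values in \eqref{eq:schauder}. It is unbiased. At a given $y$, at most one tent of each level is nonzero. So the error lies in a fixed interval that contains $0$ and has length at most $M^{-2}+\sum_l\Delta_l\le(\pi^2/3)M^{-2}<4M^{-2}$.

It remains to encode the integers. The gamma code of \cite{Elias75} writes an integer $Z\ge0$ in at most $1+2\log_2(1+Z)$ bits. We use it for the two endpoint integers, which are at most $M^2$, and for all levels below $d$. Level $d-k$ has $M2^{-k}$ intervals, and by \eqref{eq:mass} the average of $\E Z_I$ over them is at most $4^k(1+k)^2$. By Jensen's inequality, these levels cost at most
\[
\sum_{k\ge1}M2^{-k}\Big(1+2\log_2\big(1+4^k(1+k)^2\big)\Big)=O(M)
\]
bits in expectation.

For the other levels, go through the $M$ intervals of level $d$ in order. For each of them, list every dyadic subinterval $I$ of level $d+k<D$, $k\ge0$, exactly $Z_I$ times, and end the list with a $0$. An entry consists of a $1$, then $k$ in unary ($k+1$ bits), then the position of $I$ ($k$ bits). By \eqref{eq:mass}, the expected total number of entries of level $d+k$ is at most $M2^{-k}(1+k)^2$. The expected cost is therefore at most
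\[
M+\sum_{k\ge0}(2k+2)M2^{-k}(1+k)^2=O(M).\qedhere
\]
\end{proof}

We call this message a \emph{sketch of resolution $M$}. To \emph{query} a signal $y$, the coordinator announces it, and each player reports the two moments of a response with mean $\mu_i^-(y)$ and of a response with mean $\mu_i^+(y)$. A query takes one round and reveals $F(y)$ and $\mu^\pm(y)$. We can now state the algorithm.

\begin{center}
\begin{boxedminipage}{\columnwidth}
\textbf{Stage I: Global Search}
\begin{itemize}
\item Let $D$ be the least integer with $4^D\ge16/\eps$.
\item If $n\le\Lambda/\eps^2$, put $\rho=\min\{1,\sqrt{\Lambda/n}\}$ and let $M$ be the least power of two with $M^2\ge16\rho/\eps$. Every player sends an independent sketch of resolution $M$.
\item If $n>\Lambda/\eps^2$, the public coins draw $N=\lceil36\Lambda/\eps^2\rceil$ players uniformly with replacement. For each draw, the player sends a fresh sketch of resolution $4$.
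\item The coordinator announces a point $\hat y\in Y_D$ that minimizes the average $\hat f$ of the sketches.
\end{itemize}
\textbf{Stage II: Exact Local Search}
\begin{itemize}
\item Query $a=\hat y$. If $a$ is settled, go to the output with $y^*=a$. Otherwise query $b=a+2e(a)$.
\item Repeat $4L+4$ times: query $c=(a+b)/2$ and apply the first rule that fits.
\begin{enumerate}
\item If $F(c)\ge F(a)$, set $b\leftarrow c$.
\item If $c$ is settled, go to the output with $y^*=c$.
\item If $e(c)=e(a)$, set $a\leftarrow c$.
\item Otherwise set $(a,b)\leftarrow(c,a)$.
\end{enumerate}
\item Query $\mu^+(\min\{a,b\})$ and $\mu^-(\max\{a,b\})$. Let $y^*$ be one of these two signals that is settled and satisfies $F(y^*)\le F(a)$.
\end{itemize}
\textbf{Output}
\begin{itemize}
\item Each player adopts a response $u_i^*$ to $y^*$.
\end{itemize}
\end{boxedminipage}

\smallskip
\textbf{Algorithm 1.} Decentralized global and local minimization of the team variance.
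\end{center}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$ and $0\le\delta\le1/20$. Under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithm~1 has the following properties.
\begin{enumerate}
\item[(a)] It always stops within $4L+9$ rounds, and its output $u^*\in\mathcal U^{\rm SD}$ is an essentially strict local minimum.
\item[(b)] With probability at least $1-\delta$, we have $J_\sigma^{u^*}\le J_\sigma^*+n\eps$.
\item[(c)] Stage~I alone, followed by responses to $\hat y$, is an $(\eps,\delta)$-protocol of cost $O(\Phi)$. Stage~II uses $O(nL^2)$ bits. The implied constants are absolute.
\item[(d)] Each player solves $O(\eps^{-1/2}+L)$ linear programs on its own model. The expected total running time is polynomial in the input size and $1/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
First, we analyze Stage~I. In both cases the resolution is at most $2^D$, so Lemma~\ref{lem:sketch} applies. We claim that, with probability at least $1-\delta$,
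\begin{equation}\label{eq:unif}
|\hat f(y)-F(y)/n|\le\eps/4\qquad\text{for all }y\in Y_D .
\end{equation}
If $n\le\Lambda$, which includes the case $\delta=0$, then $4M^{-2}\le\eps/4$ and \eqref{eq:unif} always holds. If $\Lambda<n\le\Lambda/\eps^2$, Hoeffding's inequality bounds the failure probability at one point by
\[
2\exp\Big(-\frac{2n(\eps/4)^2}{(4M^{-2})^2}\Big)=2\exp\Big(-\frac{n\eps^2M^4}{128}\Big)\le2\exp(-2\Lambda).
\]
If $n>\Lambda/\eps^2$, then $\hat f(y)$ is the average of $N$ independent variables with values in $[-1/4,5/4]$ and mean $F(y)/n$. The failure probability at one point is then at most $2\exp(-N\eps^2/18)\le2\exp(-2\Lambda)$. Since $|Y_D|\le9/\sqrt\eps$, the total failure probability is at most $18\eps^{3/2}\delta^2\le\delta$. This proves the claim. By \eqref{eq:sandwich} and \eqref{eq:unif},
\begin{equation}\label{eq:global}
F(\hat y)\le\min_{y\in Y_D}F(y)+n\eps/2\le J_\sigma^*+n4^{-D}+n\eps/2\le J_\sigma^*+n\eps .
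\end{equation}
By the first inequality of \eqref{eq:sandwich}, Stage~I is an $(\eps,\delta)$-protocol.

If $n\le\Lambda/\eps^2$, then $\rho\ge\eps$ and $M\le8\sqrt{\rho/\eps}$, so the sketches cost $O(n\sqrt{\rho/\eps})=O(\Phi)$ bits. Otherwise they cost $O(N)=O(\Phi)$ bits. Announcing $\hat y$ takes $D+1=O(\Phi)$ bits.

Second, we analyze Stage~II. As long as it has not stopped,
\begin{equation}\label{eq:inv}
a\text{ is not settled},\qquad e(a)=\operatorname{sign}(b-a),\qquad F(a)\le\min\{F(b),F(\hat y)\}.
\end{equation}
At the start $a\in[0,1]$ and $b\notin(-1,2)$, so $F(a)\le n\le F(b)$. Rule~1 clearly preserves \eqref{eq:inv}. Rules~3 and~4 are used only if $F(c)<F(a)\le F(b)$, and they keep the endpoint toward which $e(c)$ points. So they preserve \eqref{eq:inv} too. An early stop gives a settled $y^*$ with $F(y^*)\le F(\hat y)$.

Suppose that the loop runs to its end, and let $\underline y<\overline y$ be the final endpoints. Then $\overline y-\underline y=2^{-4L-3}$. By \eqref{eq:inv}, the minimum of $F$ on $[\underline y,\overline y]$ is attained at an interior point $y^\circ$, and $F(y^\circ)<F(a)$. From $F'_-(y^\circ)\le0\le F'_+(y^\circ)$ and \eqref{eq:deriv} we get $\mu^+(y^\circ)\le y^\circ\le\mu^-(y^\circ)$. Hence $y^\circ$ is settled, and it is not a breakpoint. By Lemma~\ref{lem:sep}, the interval contains at most one breakpoint, so one of $(\underline y,y^\circ]$ and $[y^\circ,\overline y)$ contains none. All $\varphi_i$ are affine on that piece, which gives $\mu^+(\underline y)=y^\circ$ or $\mu^-(\overline y)=y^\circ$. Thus the last step of Stage~II is well defined.

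In every case $y^*$ is settled and $F(y^*)\le F(\hat y)$. Stage~I takes one round and Stage~II at most $2+(4L+4)+2$. Lemma~\ref{lem:settled} now gives (a) and, together with \eqref{eq:global}, also (b). By Lemma~\ref{lem:sep}, each report has $O(L)$ bits. The last two signals have $O(nL)$ bits, and each earlier signal of Stage~II is specified by $O(1)$ bits given its predecessors. This completes (c).

Finally, the stationary state-action frequencies of player $i$ form a polytope whose vertices correspond to $\mathcal U_i^{\rm SD}$ \citep[Section~8.8]{Puterman94}. One linear program gives $f_i(y)$. Two more, which minimize and maximize the mean over the optimal face, give the responses with means $\mu_i^\pm(y)$. All signals have polynomial length, and $N=O(n)$ whenever sampling is used. This proves (d).
\end{proof}

\noindent\textbf{Remark 1.} For $\delta=0$ one may always round down in Lemma~\ref{lem:sketch}, and the algorithm becomes deterministic. If $nL^8\le\eps^{-2}$, then $nL^2\le n^{3/4}\eps^{-1/2}\le\Phi$, so the two stages together cost $O(\Phi)$ bits. As in \cite{Xia25}, the coordinator uses only sums over players, because \eqref{eq:schauder} is affine in the transmitted integers.

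\medskip
We now show that the cost $O(\Phi)$ cannot be improved. We use two standard properties of a protocol without public coins, in which player $i$ has input $x_i$. The probability of a transcript $\tau$ factorizes as
\begin{equation}\label{eq:rect}
\Pr(\tau\mid x_1,\dots,x_n)=\prod_{i=1}^nq_i(\tau,x_i),
\end{equation}
where $q_i$ collects the conditional probabilities of the bits written by player $i$. Also, the transcripts form a prefix-free set, so their entropy is at most their expected length. Entropy $H$ and mutual information $\mathrm I$ are measured in bits, and the divergence $\KL$ in nats.

The next lemma turns team variance minimization into the search for a planted column of a matrix $x\in\{-1,1\}^{n\times K}$. Player $i$ holds row $i$, and $X_k:=\sum_ix_{ik}$ denotes the sum of column $k$.

\begin{lemma}\label{lem:reduction}
Let $K\ge2$, $0<\rho\le1/2$, $0<\delta\le1/20$, $\beta>0$ and $0<\eps\le\rho/(64K)^2$. Let $P_0,\dots,P_K$ be distributions of $x$ such that
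\begin{enumerate}
\item[(i)] for each $j\ge1$, with $P_j$-probability at least $1-\delta$, we have $X_j-X_k\ge\rho n/2$ for all $k\ne j$;
\item[(ii)] every protocol without public coins satisfies $\sum_{j=1}^K\KL(\nu_0\|\nu_j)\le\beta H(\nu_0)$, where $\nu_j$ is the law of its transcript when $x\sim P_j$.
\end{enumerate}
Then every $(\eps,\delta)$-protocol has cost at least
\[
\Big(\frac K{24\beta}-4\lceil\log_2K\rceil\Big)\ln\frac1\delta .
\]
\end{lemma}

\begin{proof}
First, we build a game from $x$. Put $h=1/(8K)$ and $\gamma=h^2/16$, so that $\eps\le\gamma\rho/4$. Each player has states $\{0,\frac12,1\}$ and actions $\{1,\dots,K\}$, and the reward equals the state. Let
\[
y_k=\tfrac12+kh,\qquad v_{ik}=\tfrac18-\gamma x_{ik},\qquad w_{ik}=v_{ik}+(kh)^2 .
\]
From any state, action $k$ takes player $i$ to the states $0,\frac12,1$ with probabilities
\[
2w_{ik}-kh,\qquad1-4w_{ik},\qquad2w_{ik}+kh .
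\]
All three exceed $1/10$, and the next reward has mean $y_k$ and variance $v_{ik}$. For a policy $u_i$, let $\lambda_i=(\lambda_{i1},\dots,\lambda_{iK})$ be a limit point of its expected action frequencies. Conditioning each reward on the preceding action gives
\[
J_\sigma^u=\sum_{i=1}^n\sum_{l=1}^K\lambda_{il}\big[v_{il}+(y_l-\mu^u)^2\big].
\]
Let $y_k$ be nearest to $\mu^u$ among $y_1,\dots,y_K$. For $l\ne k$ we have $(y_l-\mu^u)^2\ge h^2/4=4\gamma$ and $v_{il}\ge v_{ik}-2\gamma$. If all players always use action $j$, the team variance is $n/8-\gamma X_j$. Therefore
\begin{equation}\label{eq:gap}
J_\sigma^u-J_\sigma^*\ge\gamma(X_j-X_k)+2\gamma\sum_{i=1}^n(1-\lambda_{ik}).
\end{equation}
Suppose that the event in (i) holds and that $J_\sigma^u\le J_\sigma^*+n\eps$. Since $\gamma\rho/2>\eps$, inequality \eqref{eq:gap} forces $k=j$. It then gives $\frac1n\sum_i\lambda_{ij}\ge1-\rho/8\ge15/16$.

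Second, we make $j$ readable from the board. Extend an $(\eps,\delta)$-protocol of cost $C$ by $t=\lceil3\ln(1/\delta)\rceil\le4\ln(1/\delta)$ steps. In each step the public coins choose a uniform player $i$, who writes a fresh sample from $\lambda_i$. Let $\hat\jmath$ be a most frequent sample. In the situation above, Hoeffding's inequality shows that $\hat\jmath\ne j$ has probability at most $\exp(-2t(7/16)^2)\le\delta$. So $\Pr(\hat\jmath\ne j)\le3\delta$ when $x\sim P_j$.

When $x\sim P_0$, we have $\Pr(\hat\jmath\ne j)\ge1/2$ for at least $K-1\ge K/2$ indices $j$. For each of them, by data processing, the divergence between the joint laws of public coins and transcript under $P_0$ and $P_j$ is at least
\[
\frac12\ln\frac{1/2}{3\delta}+\frac12\ln\frac{1/2}{1-3\delta}\ge\frac12\ln\frac1{12\delta}\ge\frac1{12}\ln\frac1\delta .
\]
The last step uses $\delta^{-5/6}\ge20^{5/6}>12$. Applying (ii) for each value of the public coins and averaging, we obtain
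\[
\frac K{24}\ln\frac1\delta\le\beta\big(C+t\lceil\log_2K\rceil\big),
\]
which proves the lemma.
\end{proof}

We need two families of distributions, one for large teams and one for small teams. Both proofs use the following consequence of Pinsker's inequality: for a uniform random sign $B$ and any random variable $V$,
\begin{equation}\label{eq:pinsker}
\E\big[(\E[B\mid V])^2\big]\le2\,\mathrm I(B;V).
\end{equation}

\begin{lemma}\label{lem:large}
If $0<\rho\le1/2$ and $n\rho^2\ge32\ln(K/\delta)$, there are distributions that satisfy (i) and (ii) with $\beta=2\rho^2$.
\end{lemma}

\begin{proof}
All entries are independent. Under $P_0$ they are uniform. Under $P_j$ the entries of column $j$ have mean $\rho$, and the others are uniform. By Hoeffding's inequality, each of the events $X_j<3\rho n/4$ and $X_k>\rho n/4$, $k\ne j$, has $P_j$-probability at most $\exp(-n\rho^2/32)\le\delta/K$. This gives (i).

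Let $\alpha_{ij}(\tau):=\E_0[x_{ij}\mid\tau]$, where $\E_0$ refers to $P_0$. By \eqref{eq:rect}, the rows remain independent given $\tau$. The density of $P_j$ with respect to $P_0$ is $\prod_i(1+\rho x_{ij})$, so
\[
\frac{\nu_j(\tau)}{\nu_0(\tau)}=\prod_{i=1}^n\big(1+\rho\alpha_{ij}(\tau)\big).
\]
We have $\E_0\alpha_{ij}=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. With \eqref{eq:pinsker} and the independence of the entries, this yields
\[
\sum_j\KL(\nu_0\|\nu_j)\le\rho^2\sum_{i,j}\E_0\alpha_{ij}^2\le2\rho^2\sum_{i,j}\mathrm I(x_{ij};\tau)\le2\rho^2\,\mathrm I(x;\tau)\le2\rho^2H(\nu_0).\qedhere
\]
\end{proof}

When $n$ is small compared with $\ln K$, some uniform columns have large sums by chance. We prevent this by grouping the players in pairs.

\begin{lemma}\label{lem:small}
Let $n\ge2$, $n'=\lfloor n/2\rfloor$ and $\delta\ge32^{-n'}$. For every $K\ge2$ there are distributions that satisfy (i) and (ii) with $\rho=1/2$ and $\beta=2^{31}$.
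\end{lemma}

\begin{proof}
In this proof we write the entries $-1$ and $1$ as the bits $0$ and $1$. Form $n'$ pairs of players. An unpaired player has only zeros. Under $P_0$, independently for each pair $p$ and column $k$, a uniform selector $\xi_{pk}$ chooses one member of the pair. That member gets a uniform bit and the other gets $0$. Let $\eta=2^{-24}$. To sample from $P_j$, sample from $P_0$ and then, independently for each pair, overwrite its entries in column $j$ by $(1,1)$ with probability $1-\eta$.

The probability that more than $n'/4$ pairs are not overwritten is at most $2^{n'}\eta^{n'/4}=32^{-n'}$. Otherwise column $j$ has at least $3n'/2$ ones, while every other column has at most $n'$. Then $X_j-X_k\ge n'\ge n/4$, which gives (i).

For (ii), let $d_H(P,Q):=\|\sqrt P-\sqrt Q\|_2$ for distributions on a countable set. Since $P+Q\le(\sqrt P+\sqrt Q)^2\le2(P+Q)$,
\begin{equation}\label{eq:tri}
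d_H^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}\le2d_H^2(P,Q).
\end{equation}
Let $\nu^{pj}$ be the law of the transcript when $x\sim P_0$ and only pair $p$ is overwritten in column $j$. Under each distribution considered, the inputs of different pairs are independent. So \eqref{eq:rect} gives, whenever $\nu_0(\tau)>0$,
\[
\frac{\nu_j(\tau)}{\nu_0(\tau)}=\prod_p\Big(\eta+(1-\eta)\frac{\nu^{pj}(\tau)}{\nu_0(\tau)}\Big).
\]
Using $\KL(P\|Q)\le\sum(P-Q)^2/Q$ and \eqref{eq:tri}, we obtain
\begin{equation}\label{eq:klpairs}
\KL(\nu_0\|\nu_j)=\sum_p\KL\big(\nu_0\,\|\,\eta\nu_0+(1-\eta)\nu^{pj}\big)\le\frac2\eta\sum_pd_H^2(\nu_0,\nu^{pj}).
\end{equation}

Fix $p$ and $j$. Let $x^{pj}$ denote the two entries of pair $p$ in column $j$, and let $W$ consist of all selectors except $\xi_{pj}$. Let $G_{ab}$ be the law of $(W,\tau)$ when $x^{pj}$ is set to $(a,b)$ and everything else follows $P_0$. Given $W$, all other entries are independent. By \eqref{eq:rect}, $G_{ab}(w,\tau)$ is therefore a product of a factor that does not depend on $b$ and a factor that does not depend on $a$. Hence $G_{00}G_{11}=G_{01}G_{10}$ pointwise. With $d_1:=d_H(G_{00},G_{10})$ and $d_2:=d_H(G_{00},G_{01})$, it follows that
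\[
d_H(G_{00},G_{11})=d_H(G_{01},G_{10})\le d_1+d_2 .
\]
So each of $G_{00},G_{01},G_{10}$ is within $2(d_1+d_2)$ of $G_{11}$. The law $\nu_0$ is a marginal of a mixture of these three, and $\nu^{pj}$ is the corresponding marginal of $G_{11}$. As $d_H^2$ is convex and does not increase under marginalization,
\[
d_H^2(\nu_0,\nu^{pj})\le8(d_1^2+d_2^2).
\]

By \eqref{eq:pinsker} and \eqref{eq:tri}, the mutual information between a uniform bit and an observation with conditional laws $P,Q$ is at least $\frac14\sum(P-Q)^2/(P+Q)\ge\frac14d_H^2(P,Q)$. Apply this to the observation $(W,\tau)$ for each of the two values of $\xi_{pj}$. Since $W$ is independent of $(\xi_{pj},x^{pj})$, under $P_0$ we get
\[
\mathrm I(x^{pj};\tau\mid\xi)\ge\tfrac18(d_1^2+d_2^2)\ge\tfrac1{64}d_H^2(\nu_0,\nu^{pj}).
\]
The blocks $x^{pj}$ are independent given all selectors $\xi$. Therefore
\[
\sum_{p,j}\mathrm I(x^{pj};\tau\mid\xi)\le\mathrm I(x;\tau\mid\xi)\le H(\nu_0).
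\]
Summing \eqref{eq:klpairs} over $j$ proves (ii) with $\beta=128/\eta=2^{31}$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\eps_0>0$ such that, for $n\ge2$, $0<\eps\le\eps_0$ and $0\le\delta\le1/20$, every $(\eps,\delta)$-protocol has cost at least
\[
c_0\,\frac{\ln(1/\delta)}{\Lambda}\,\Phi ,
\]
where the fraction is read as $1$ if $\delta=0$. This holds even if every player has three states and all transition probabilities exceed $1/10$. In particular, for $0\le\delta\le\eps\le\eps_0$, the least cost of an $(\eps,\delta)$-protocol is $\Theta(\Phi)$, and Stage~I of Algorithm~1 attains it up to an absolute constant.
\end{theorem}

\begin{proof}
We take $\eps_0\le2^{-14}/20$. First, suppose that $n\ge12800\Lambda$. Put
\[
\rho=\max\big\{\sqrt{32\Lambda/n},\ 2^{14}\eps\big\}\le\frac1{20},\qquad K=\Big\lfloor\frac1{64}\sqrt{\rho/\eps}\Big\rfloor .
\]
Then $2\le K\le1/\eps$, so $n\rho^2\ge32\Lambda\ge32\ln(K/\delta)$. By Lemmas~\ref{lem:reduction} and~\ref{lem:large}, the cost is at least
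\[
\Big(\frac K{48\rho^2}-4K\Big)\ln\frac1\delta\ge\frac{K\ln(1/\delta)}{100\rho^2}\ge\frac{\ln(1/\delta)}{12800\,\rho^{3/2}\sqrt\eps}.
\]
Up to an absolute constant, the last expression is
\[
\ln\frac1\delta\cdot\min\big\{(n/\Lambda)^{3/4}\eps^{-1/2},\ \eps^{-2}\big\}=\frac{\ln(1/\delta)}{\Lambda}\,\Phi .
\]

Second, suppose that $n<12800\Lambda$, which includes the case $\delta=0$. Put $\delta'=\max\{\delta,32^{-\lfloor n/2\rfloor}\}\le1/20$ and $K=\lfloor(2\eps)^{-1/2}/64\rfloor$. The protocol is also an $(\eps,\delta')$-protocol, and $\ln(1/\delta')\ge\min\{\ln(1/\delta),n\}$. Let $\beta=2^{31}$. If $\eps_0$ is small enough, then $K\ge2$ and $4\lceil\log_2K\rceil\le K/(48\beta)$. By Lemmas~\ref{lem:reduction} and~\ref{lem:small}, the cost is at least
\[
\frac K{48\beta}\min\Big\{\ln\frac1\delta,\ n\Big\}\ge\frac{K}{48\beta}\cdot\frac n{12800}\cdot\frac{\ln(1/\delta)}\Lambda .
\]
Since $nK=\Omega(n/\sqrt\eps)$ and $n/\sqrt\eps\ge\Phi$, the bound follows.

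Only the games built in Lemma~\ref{lem:reduction} were used. Finally, $\delta\le\eps$ implies $\ln(1/\delta)\ge\Lambda/2$, so the last assertion follows from Theorem~\ref{thm:upper}(c).
\end{proof}

\noindent\textbf{Remark 2.} For a fixed $\delta>0$, the upper and lower bounds differ by a factor $O(\log(1/\eps))$, and we have not closed this gap. We also do not claim that the $O(nL^2)$ bits of Stage~II are optimal. No attempt was made to optimize the constants.

\section{Numerical Examples}\label{sec:examples}

The following examples, which are computed exactly, show that the policy iteration of \cite{Xia25} has none of the three guarantees in Theorem~\ref{thm:upper}(a) and (b). Every player has one state, so an action is simply a reward. Policy iteration then lets each player choose the reward nearest to the current team mean, keeping the current one in case of a tie.

\medskip\noindent\textbf{Example 1 (a stationary point that is a maximum).}
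Player~1 chooses between the rewards $0$ and $1$, and player~2 always receives $1$. If player~1 chooses $1$ with probability $t$, the team variance is $(1-t^2)/2$. Started at $t=0$, policy iteration sees the team mean $1/2$ and stops at the worst policy. Started at the same signal, Stage~II queries $1/2$, $5/2$, $3/2$ and $1$, and it returns the optimum.

\medskip\noindent\textbf{Example 2 (the number of rounds).}
Player $i\le n-1$ chooses between $i/(2n)$ and $i/(2n)+1/2$, and player $n$ always receives $1$. If exactly the players $1,\dots,k$ choose their high reward, the team mean is $1/4+(k+3/2)/(2n)$. Player $i$ then prefers the high reward if and only if $i\le k+1$. From $k=0$, policy iteration thus makes $n-1$ improving iterations. This is exponential in $L=\lceil2\log_2(2n)\rceil$. For $n=2^{19}$ it amounts to $524{,}287$ iterations, whereas Algorithm~1 uses at most $169$ rounds.

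\medskip\noindent\textbf{Example 3 (a poor local minimum).}
Half of the players choose between $0$ and $1$, and the other half between $1/2$ and $1$. The settled signals are $1/4$ and $1$, with team variances $n/16$ and $0$. Started from the low rewards, policy iteration stays at the strict local minimum of value $n/16$. With $\delta=0$ and any $\eps<1/16$, Theorem~\ref{thm:upper} shows that Algorithm~1 returns the global minimum.

\section{Conclusion}\label{sec:conclusion}

We have shown that players with private, separately controlled chains can find an exact local minimum of the team variance that is also within $\eps$ per player of the global minimum. The number of rounds is polynomial in the size of one player's model and depends neither on $n$ nor on $\eps$. When the failure probability is at most $\eps$ and $\eps$ is small, the communication needed for the global guarantee is $\Theta(\Phi)$. It grows linearly in $n$ for small teams, then as $n^{3/4}$, and it stops growing once $n$ exceeds $\Lambda/\eps^2$.

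Two questions remain open. One is the exact logarithmic factor for a constant failure probability. The other is whether the same amount of communication suffices when the players must estimate their models from observed trajectories.

\begin{thebibliography}{99}

\bibitem[Alistarh et~al.(2017)]{QSGD17}
Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{Advances in Neural Information Processing Systems} 30.

\bibitem[Alistarh and Korhonen(2020)]{Alistarh20}
Alistarh, D. and Korhonen, J.~H. (2020). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

\bibitem[Bar-Yossef et~al.(2004)]{BarYossef04}
Bar-Yossef, Z., Jayram, T.~S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences} 68, 702--732.

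\bibitem[Braverman et~al.(2016)]{Braverman16}
Braverman, M., Garg, A., Ma, T., Nguyen, H.~L., and Woodruff, D.~P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{Proceedings of STOC}.

\bibitem[Br\'azdil et~al.(2017)]{Brazdil17}
Br\'azdil, T., Chatterjee, K., Forejt, V., and Ku\v{c}era, A. (2017). Trading performance for stability in Markov decision processes. \emph{Journal of Computer and System Sciences} 84, 144--170.

\bibitem[Bronshtein(1976)]{Bronshtein76}
Bronshtein, E.~M. (1976). $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal} 17, 393--398.

\bibitem[Elias(1975)]{Elias75}
Elias, P. (1975). Universal codeword sets and representations of the integers. \emph{IEEE Transactions on Information Theory} 21, 194--203.

\bibitem[Filar et~al.(1989)]{Filar89}
Filar, J.~A., Kallenberg, L.~C.~M., and Lee, H.-M. (1989). Variance-penalized Markov decision processes. \emph{Mathematics of Operations Research} 14, 147--161.

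\bibitem[Hu and Xia(2025)]{HuXia25}
Hu, J. and Xia, L. (2025). Mean-variance team stochastic games: Policy optimization and multi-agent reinforcement learning. arXiv:2503.22779.

\bibitem[Huang and Yi(2014)]{HuangYi14}
Huang, Z. and Yi, K. (2014). The communication complexity of distributed $\eps$-approximations. \emph{Proceedings of FOCS}.

\bibitem[Kamath et~al.(2021)]{Kamath21}
Kamath, A., Price, E., and Woodruff, D.~P. (2021). A simple proof of a new set disjointness with applications to data streams. arXiv:2105.11338.

\bibitem[Liu(2026)]{Liu26}
Liu, K. (2026). Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675.

\bibitem[Nocedal and Wright(2006)]{Nocedal06}
Nocedal, J. and Wright, S.~J. (2006). \emph{Numerical Optimization}, 2nd edition. Springer.

\bibitem[Puterman(1994)]{Puterman94}
Puterman, M.~L. (1994). \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.

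\bibitem[Shamir(2014)]{Shamir14}
Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{Advances in Neural Information Processing Systems} 27.

\bibitem[Sobel(1994)]{Sobel94}
Sobel, M.~J. (1994). Mean-variance tradeoffs in an undiscounted MDP. \emph{Operations Research} 42, 175--183.

\bibitem[Tsitsiklis and Luo(1987)]{Tsitsiklis87}
Tsitsiklis, J.~N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. \emph{Journal of Complexity} 3, 231--243.

\bibitem[Vavasis(1992)]{Vavasis92}
Vavasis, S.~A. (1992). Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming} 57, 279--311.

\bibitem[Vempala et~al.(2020)]{Vempala20}
Vempala, S.~S., Wang, R., and Woodruff, D.~P. (2020). The communication complexity of optimization. \emph{Proceedings of SODA}.

\bibitem[Xia(2020)]{Xia20}
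Xia, L. (2020). Risk-sensitive Markov decision processes with combined metrics of mean and variance. arXiv:2008.03707.

\bibitem[Xia(2025)]{Xia25}
Xia, L. (2025). Team variance optimization of $n$-player stochastic games with separately controlled chains. arXiv:2507.22335.

\bibitem[Xia and Ma(2023)]{XiaMa23}
Xia, L. and Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

\end{thebibliography}

\end{document}
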